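# Lower bounds without oracles for training linear classifiers on tall data with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variance reduced methods are often combined with conjugate directions, line searches or curvature estimates in order to read the data fewer times. We bound what any such device can achieve. We consider algorithms that read complete examples, in passes or in uniformly random mini-batches of size at most $\sqrt m$, compute without restriction, and retain $S$ bits between reads. For the $l_2$-SVM with $m$ examples, $n$ features, regularization $\lambda\le 1/(32m)$ and accuracy $\varepsilon\le m^{-2}$, let $P=\ln(1/\varepsilon)/\sqrt{\lambda m}$. If $n\gtrsim P^3\ln m$ and $m\gtrsim P^{13}S^2$, every such algorithm reads $\Omega(\sqrt{m/\lambda}\,\ln(1/\varepsilon))$ examples in the worst case. Accelerated variance reduction attains this bound. Under the same type of size conditions, we prove a bound for logistic regression that is tight up to logarithmic factors. We also show that, with memory polynomial in $n$ and a sufficiently large polynomial number of examples, these problems, the $l_1$-SVM and linear programming all require $\Omega((n/\ln n)^{1/3})$ passes at inverse polynomial accuracy.

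**Keywords:** machine learning; online learning; variance reduction; lower bounds; pointer chasing

**Mathematics Subject Classification:** 65K05, 68Q17, 68W27

## 1. Introduction

We write vectors in boldface, $\|\cdot\|$ for the Euclidean norm, and $[M]$ for $\{1,\dots,M\}$. Total variation distance is denoted by TV. Relative entropy KL and mutual information $I$ are measured in nats. For a dataset $\{(\mathbf z_i,y_i)\}_{i=1}^m$ with $\mathbf z_i\in\mathbb R^n$, $\|\mathbf z_i\|\le1$ and $y_i=\pm1$, we study

$$\min_{\mathbf w\in\mathbb R^n} f(\mathbf w)=\frac1m\sum_{i=1}^m l(y_i\mathbf w^T\mathbf z_i)+\lambda\|\mathbf w\|^2,\qquad\lambda>0. \tag{1.1}$$

The loss $l(t)$ is $\max(0,1-t)^2$ for the $l_2$-SVM, $\ln(1+e^{-t})$ for logistic regression, and $\max(0,1-t)$ for the $l_1$-SVM. The minimizer is $\mathbf w_*$, and $\mathbf w$ is an *$\varepsilon$-solution* if $f(\mathbf w)-f(\mathbf w_*)\le\varepsilon$.

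Batch methods for (1.1) make passes over the data, and online methods read random examples. SVRG [9] alternates between the two. Xue et al. [17] added conjugate gradient (CG) directions and a mini-batch line search to this scheme. They reported gains on the three problems above, on datasets with $m$ much larger than $n$. This raises the question of how far better use of the examples can reduce the number that must be read.

For smooth losses and $\lambda\le1/m$, accelerated variance reduction [1, 10] reads $O(\sqrt{m/\lambda}\,\ln(1/\varepsilon))$ examples. Lan and Zhou [11] and Woodworth and Srebro [16] proved matching bounds for methods that see the summands through gradient or proximal oracles. Those bounds do not answer the question. Their instances have more features than summands. Moreover, a training algorithm sees the example itself, and so knows the entire summand, a distinction discussed by Jin et al. [8]. For ridge regression the difference is decisive: one pass and $O(n^2)$ stored numbers give the exact solution for every $\lambda$.

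Less is known when examples are read in full. The bounds in [2, 6] concern one pass, and the memory tradeoffs in [13, 15] concern memory below $n^2$. The multi-pass bound of Assadi et al. [4] for linear programming becomes vacuous at about $\ln m$ passes. Ghadiri et al. [7] bound the total communication of distributed solvers. We know of no earlier bound for (1.1) that forces polynomially many passes at inverse polynomial accuracy while allowing memory of any fixed polynomial size in $n$.

We prove such bounds. On sufficiently tall data, and in the parameter ranges of Assumptions 1 and 2, no limited-memory algorithm using passes and uniform mini-batches beats accelerated variance reduction by more than a constant factor for the $l_2$-SVM, or by more than logarithmic factors for logistic regression. For the $l_1$-SVM, polynomially many passes can be necessary even when $\lambda=10^{-3}$.

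Our datasets adapt the chain of thresholded links along hidden directions from [16], and the alternating split of a chain from Arjevani and Shamir [3]. Since there is no oracle to conceal the chain, we conceal it among many other chains. Finding it is then the pointer chasing problem of Nisan and Wigderson [14]. The main difficulty is that random samples mix all parts of the input, so communication bounds do not apply directly. We remove this difficulty with a simulation argument.

Section 2 introduces the model and the tools. Section 3 gives the construction and the lower bounds. Section 4 compares them with upper bounds, and Section 5 concludes.

## 2. Brief introduction of the access model and pointer chasing

Let $m$ be even, and fix a batch size $q$ with $1\le q\le\sqrt m$. An *$S$-bit algorithm* has at most $2^S$ states and starts in a state independent of the data. Its current state selects one of three operations:

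- read the first half or the second half of the dataset, at cost $m/2$;
- read $q$ independent uniformly random examples, at cost $q$;
- halt and output a vector determined by the state.

After a read, the next state is an arbitrary randomized function of the current state, the examples read and their indices. Time and working space within a transition are unrestricted. The *cost* of the algorithm is the largest total cost of an execution.

A pass consists of two half reads. The model therefore contains SVRG, Katyusha, Newton and quasi-Newton methods, and the CG method of [17] with batches drawn with replacement, provided their stored quantities fit in $S$ bits. It does not provide unit-cost access to an index chosen by the algorithm.

In *pointer chasing*, $\pi_1,\dots,\pi_N$ are independent uniform permutations of $[M]$. Put $u_0=1$ and $u_j=\pi_j(u_{j-1})$. The task is to output $u_N$. The data are the $NM$ *links* $(j,u,\pi_j(u))$, where $j$ is called the layer. One half contains the odd layers and the other contains the even layers.

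The links form $M$ disjoint paths. We denote by $\xi_{j,i}$ the link in layer $j$ of the path starting at $i$. The links $\xi_{j,1}$ are called *true*.

**Lemma 1** (Carlen, Lieb and Loss [5]). *If $\sigma$ is a uniform permutation of $[R]$ and $g_1,\dots,g_R$ are nonnegative functions on $[R]$, then*

$$\mathbb E\prod_u g_u(\sigma(u))\le\prod_u\Big(\frac1R\sum_v g_u(v)^2\Big)^{1/2}.$$

Let $\mu$ be any law on permutations, with one-point marginals $\mu_u$. Take $g_u=\sqrt{R\mu_u}$ and use the variational inequality $\mathbb E_\mu g\le \mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^g$. This gives

$$\sum_u \mathrm{KL}(\mu_u\|\mathrm{unif})\le2\,\mathrm{KL}(\mu\|\mathrm{unif}). \tag{2.1}$$

For any law $\mu$ on a finite set and any $0\le g\le1$, the same variational inequality and $e^g\le1+2g$ give

$$\mathbb E_\mu g\le\min\{1,\mathrm{KL}(\mu\|\mathrm{unif})\}+2\,\mathbb E_{\mathrm{unif}}\,g. \tag{2.2}$$

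## 3. Proposed construction and theoretical analysis

### 3.1. The hard datasets

Let $C$ be a sufficiently large absolute constant. The parameter $P$ will be, up to a constant, the required number of passes.

**Assumption 1.** *One of the following holds.*

*(a) The problem is the $l_2$-SVM, $\lambda\le1/(32m)$, $\varepsilon\le m^{-2}$, and $P=\ln(1/\varepsilon)/\sqrt{\lambda m}$.*

*(b) The problem is logistic regression, $\lambda\le1/(32m)$, $\varepsilon\le1/(64m)$, and $P=(\lambda m\ln(1/\lambda))^{-1/2}$.*

*(c) The problem is the $l_1$-SVM, $\lambda\le10^{-3}$, and $\varepsilon\le\lambda/(Pm)^2$.*

**Assumption 2.** *We have $P\ge C$, $S\ge\log_2m$, $n\ge CP^3\ln m$ and $m\ge CP^{13}S^2$. For algorithms that never sample, the last condition is weakened to $m\ge CP^3S$.*

Set $N=\lfloor P/26\rfloor$, $M=\lfloor m/(2N)\rfloor$ and $A=m-NM-1$. Then $m/4\le NM\le m/2$ and $A\ge m/3$. For $0\le j\le N$, put

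$$x_j=x_0(1-\theta)^j,\qquad p_j=4\lambda m\sum_{i=j}^Nx_i,$$

with $\theta$, $x_0$ and the target margins $t_j$ given in Table 1.

**Table 1.** Parameters of the construction.

| case | $\theta$ | $x_0$ | $t_j$ |
|---|---|---|---|
| (a) | $\sqrt{8\lambda m}$ | $1/\theta$ | $1-p_j/2$ |
| (b) | $8/P$ | $P\ln(1/\lambda)$ | $\ln(1/p_j-1)$ |
| (c) | $8/P$ | $\theta/m$ | $1$ |

In every case, $1/P\le\theta\le1/2$ and $8\lambda mx_0\le\theta$, with equality in the last inequality in (a) and (b). Hence

$$0<p_j\le\frac{x_j}{2x_0}\le\frac12,\qquad -p_j\in\partial l(t_j). \tag{3.1}$$

With $x_{-1}=0$, define

$$b=4\max(1,x_0),\qquad \beta_j=\frac1b\Big(t_j+\frac{x_{j-1}-x_j}2\Big).$$

Write $\psi=-l'$, and choose $a$ with $|a|\le1/(2b)$ such that

$$A\,a\,\psi(ab)=2\lambda mb-\sum_{j=0}^Np_j\beta_j. \tag{3.2}$$

Theorem 1 verifies that this is possible.

Let $\tau=\theta/4$ and $k=\lceil5\tau^{-2}\ln M\rceil$. By Hoeffding's inequality and a union bound, there are unit vectors $\mathbf v_1,\dots,\mathbf v_M\in\{\pm k^{-1/2}\}^k$ with

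$$|\mathbf v_u^T\mathbf v_{u'}|\le\tau\qquad(u\ne u'). \tag{3.3}$$

We use one coordinate vector $\mathbf e$ and $N+1$ further blocks of $k$ coordinates, numbered $0,\dots,N$. These fit in $\mathbb R^n$ by Assumption 2. Let $\mathbf v^{(j)}$ denote $\mathbf v$ placed in block $j$. All labels are $+1$, and the dataset consists of:

- one *source* example $\beta_0\mathbf e+\frac12\mathbf v_1^{(0)}$;
- $A$ *anchor* examples $a\mathbf e$;
- for every link $(j,u,\pi_j(u))$, the example $\beta_j\mathbf e+\frac12\mathbf v_{\pi_j(u)}^{(j)}-\frac12\mathbf v_u^{(j-1)}$.

The position of a link example depends only on $(j,u)$. Odd layers go in the first half of the dataset and even layers in the second. The source and the anchors fill the remaining positions.

**Remark 1.** *The source, the anchors and the numbers $\beta_j$ do not depend on the permutations. Reading one example therefore reveals at most one link.*

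**Remark 2.** *Replacing $(\mathbf z,1)$ by $(-\mathbf z,-1)$ leaves $f$ unchanged, so the labels can be prescribed arbitrarily.*

### 3.2. Theoretical analysis

We first show that an accurate classifier reveals the last pointer.

**Theorem 1.** *Under Assumptions 1 and 2, the dataset is well defined and its examples have norm at most one. If $\mathbf w$ is an $\varepsilon$-solution, then $x_N\mathbf v_{u_N}$ is the unique closest point to block $N$ of $\mathbf w$ among $x_N\mathbf v_1,\dots,x_N\mathbf v_M$.*

*Proof.* In cases (b) and (c) we have $\theta N\le1/2$, so $x_N\ge x_0/2$. In case (b), this gives $p_j\ge\theta/4$ and $0\le t_j\le\ln P\le x_0$. Thus $0\le t_j\le b/4$ in all cases. It follows that $|\beta_j|\le1/2$, which proves the norm bound.

On $[-1/2,1/2]$, the function $\psi$ is continuous and at least $1/3$. Hence $a\psi(ab)$ takes every value in $[-1/(6b),1/(6b)]$, and (3.2) is solvable provided

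$$6b(2\lambda mb+N+1)\le m/3. \tag{3.4}$$

In case (c), the left side is at most $0.192m+24(N+1)$. In case (b), the identity $1/\lambda=mP^2\ln(1/\lambda)$ and $P^2\le m$ imply $\ln(1/\lambda)\le4\ln m$. So in both (a) and (b) we have $b\le16P\ln m$ and $2\lambda mb=\theta$, and the left side is at most $96P^2\ln m$. Assumption 2 now gives (3.4).

Consider the point

$$\tilde{\mathbf w}=b\mathbf e+\sum_{j=0}^Nx_j\mathbf v_{u_j}^{(j)}.$$

At this point the source has margin $t_0$, and the true link in layer $j$ has margin $t_j$. Choose the subgradients in (3.1) for these examples, and put $p_{N+1}=0$. Together with the regularizer, they contribute

$$\Big(2\lambda x_j-\frac{p_j-p_{j+1}}{2m}\Big)\mathbf v_{u_j}=\mathbf 0$$

to block $j$ of a subgradient of $f$. After the anchors are included, the contribution along $\mathbf e$ also vanishes, by (3.2).

Every other link in layer $j$ has $u\ne u_{j-1}$ and $\pi_j(u)\ne u_j$. By (3.3), its margin is at least

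$$\beta_jb-\tau x_{j-1}=t_j+\theta x_{j-1}/4.$$

This is at least $1$ in case (c), and also in case (a), by (3.1) and $\theta=1/x_0$. These links then contribute zero, so $\tilde{\mathbf w}=\mathbf w_*$.

In case (b), the margin is at least $\ln(1/\lambda)$. Since $\psi(t)\le e^{-t}$, we get $\|\nabla f(\tilde{\mathbf w})\|\le\lambda$. Strong convexity gives $\|\tilde{\mathbf w}-\mathbf w_*\|\le1/2\le x_N/4$.

Next, we check that $\lambda x_N^2\ge16\varepsilon$. In case (a), $\theta N\le\frac19\ln(1/\varepsilon)$, so

$$\lambda x_N^2\ge\frac{e^{-3\theta N}}{8m}\ge\frac{\varepsilon^{1/3}}{8m}\ge16\varepsilon,$$

because $\varepsilon\le m^{-2}$ and $m$ is large. In case (b), $\lambda x_N^2\ge\ln(1/\lambda)/(4m)$. In case (c), $\lambda x_N^2\ge16\lambda/(Pm)^2$. Both bounds suffice.

An $\varepsilon$-solution therefore satisfies $\|\mathbf w-\mathbf w_*\|\le\sqrt{\varepsilon/\lambda}\le x_N/4$, and hence $\|\mathbf w-\tilde{\mathbf w}\|\le x_N/2$. Distinct points $x_N\mathbf v_u$ are more than $x_N$ apart, which proves the claim. □

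The lower bound for pointer chasing needs two lemmas. The first says that a short summary of a sample hardly changes when a small random part of the population is withheld.

**Lemma 2.** *Let $X=(X_1,\dots,X_r)$ be a uniform tuple of distinct elements of a finite set $U$. Let $Y$ be a randomized function of $X$ with at most $2^S$ values.*

*(i) $\sum_iI(X_i;Y)\le2S$.*

*(ii) If $r+d\le|U|/2$, then, on average over the $d$-element subsets $D$ of $U$,*

$$\mathbb E_D\,\mathrm{TV}\big(\mathrm{law}(Y\mid X\text{ avoids }D),\ \mathrm{law}(Y)\big)\le\sqrt{2dS/|U|}.$$

*Proof.* Extend $X$ to a uniform ordering $\sigma$ of $U$. Then $I(\sigma;Y)\le S$. Applying (2.1) conditionally on $Y$ proves (i). Applying it to $\sigma^{-1}$ and using Pinsker's inequality gives

$$\sum_{i\in U}\mathbb E\Big(\Pr(i\in X\mid Y)-\frac r{|U|}\Big)^2\le S. \tag{3.5}$$

For (ii), draw distinct elements $i_1,\dots,i_d$ uniformly outside $X$. Condition on $i_1,\dots,i_{t-1}$, and let $\nu=|U|-t+1$. Then $X$ is a uniform tuple from the remaining $\nu$ elements. For each such element $i$,

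$$\Pr(i_t=i\mid Y)-\frac1\nu=-\frac{\Pr(i\in X\mid Y)-r/\nu}{\nu-r}.$$

Bounding KL by the $\chi^2$ divergence and applying (3.5) to the remaining elements yields

$$I(i_t;Y\mid i_1,\dots,i_{t-1})\le\frac{\nu S}{(\nu-r)^2}\le\frac{4S}{|U|}.$$

Thus $D=\{i_1,\dots,i_d\}$ satisfies $I(D;Y)\le4dS/|U|$. The set $D$ is uniform, and given $D$, the tuple $X$ is uniform among those avoiding $D$. Pinsker's and Jensen's inequalities finish the proof. □

The second lemma is a form of the round elimination argument of [14, 18]. Let $V_0,\dots,V_N$ be sets of size $R$, let $u_0\in V_0$ be fixed, and let $\pi_j:V_{j-1}\to V_j$ be independent uniform bijections. One player holds the odd bijections and another holds the even ones.

Call a communication protocol *orderly* if the pointers $u_1,u_2,\dots$ are announced in order, and the holder of the next unannounced pointer sends nothing until announcing it. The protocol may stop before all pointers are announced. Its *completion* appends the remaining announcements.

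**Lemma 3.** *Suppose that the completion of an orderly public-coin protocol uses at most $B$ bits. Fix $j\in[N]$. Let $g:V_j\to[0,1]$ be determined by the coins, the transcript, and the input of the player not holding $\pi_j$. If the average of $g$ over $V_j$ is always at most $\eta$, then*

$$\mathbb E\big[g(u_j)\,\mathbf 1\{u_j\text{ is not announced}\}\big]\le4NB/R+2\eta.$$

*Proof.* Fix the coins. Let $H_i$ be the transcript of the completion just before $u_i$ is announced. The inputs consistent with $H_i$ form a product set, so the two players' inputs are independent given $H_i$. Put

$$\delta_i=\mathbb E\min\{1,\mathrm{KL}(\mathrm{law}(u_i\mid H_i)\,\|\,\mathrm{unif})\}.$$

Since the protocol is orderly, $\delta_1=0$.

The holder of $\pi_{i+1}$ is silent between $H_i$ and $H_{i+1}$. So $\pi_{i+1}$ has the same conditional law given either transcript, and $\delta_{i+1}=\mathbb E\,g_i(u_i)$, where

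$$g_i(u)=\min\{1,\mathrm{KL}(\mathrm{law}(\pi_{i+1}(u)\mid H_i)\,\|\,\mathrm{unif})\}.$$

Applying (2.2) and then (2.1), conditionally on $H_i$, gives

$$\delta_{i+1}\le\delta_i+\frac4R\,I(\pi_{i+1};H_i)\le\delta_i+\frac{4B}R.$$

Hence $\delta_j\le4NB/R$.

The event that the original protocol stops before announcing $u_j$ is determined by $H_j$. On this event, $g$ and $u_j$ are independent given $H_j$. One more application of (2.2) proves the lemma. □

We now combine the lemmas to handle random samples. Put $\Gamma=10^3$.

**Theorem 2.** *Suppose that $N\ge\Gamma$, $S\ge\log_2M$, $M\ge\Gamma^6N^{12}S^2$ and $q\le M/(2\Gamma N^2)$. An $S$-bit algorithm that makes at most $N/\Gamma$ half reads and samples at most $N^2M/\Gamma$ links outputs $u_N$ with probability at most $1/10$. If it never samples, the conditions on $M$ and $q$ can be replaced by $M\ge100N^2S$.*

*Proof.* We simulate the algorithm by an orderly protocol, and show that the simulation rarely departs from the real execution.

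**Step 1: a fixed schedule.** Choose a multiple $L$ of $q$ with

$$\frac M{2\Gamma N^2}\le L\le\frac M{\Gamma N^2}.$$

A *window* consists of $L$ sampled links. A *round* offers the odd half, then the even half, and then $\lceil NM/L\rceil$ windows. The algorithm ignores every offered read that it is not currently requesting.

In any two consecutive rounds, it halts, performs a half read, or uses at least $NM$ samples. Thus $Q=\lfloor N/100\rfloor$ rounds suffice. The total number $W$ of windows satisfies

$$\frac{WL}{NM}\le2Q,\qquad \frac{WL}M\le N^2,\qquad W\le2\Gamma N^4. \tag{3.6}$$

**Step 2: a small private instance.** Put $R=\Gamma^2N^4S$. Independently of the permutations, choose a uniform set $D\subset[M]\setminus\{1\}$ of size $R-1$. Call the paths starting in $D\cup\{1\}$ *private*, and let $V_j$ be their set of vertices after layer $j$.

Make public the set $D$, all sets $V_j$, and all links of the other paths. Given this information, the restrictions $\pi_j:V_{j-1}\to V_j$ are independent uniform bijections. The real algorithm never sees $D$, so its states and the permutations are jointly independent of $D$.

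**Step 3: transition laws of a window.** A sampled link has a uniform layer and an independent uniform path. The *type* $h$ of a window is $0$ if it contains no true link, $j$ if it contains exactly one and that link is in layer $j$, and $*$ otherwise. We have

$$\Pr(h=j)\le\frac L{NM}\quad(j\in[N]),\qquad\Pr(h=*)\le\frac{L^2}{M^2}. \tag{3.7}$$

The *pattern* of a window records the layer at each position and the partition of the positions into classes lying on the same path. For type $j\in[N]$, it also marks the position of the true link, which is a singleton class.

Fix the state $s$ at the start of the window. Draw a pattern from its real distribution given the type, and assign distinct uniformly random paths outside $D\cup\{1\}$ to its unmarked classes. We define three laws for the state at the end of the window:

- $K_0^D(s)$, for type $0$;
- $K_j^D[\xi](s)$, for type $j$, with the link $\xi$ at the marked position;
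- $K_j^D[\circ](s)$, for type $j$, with the marked position assigned one further distinct random path outside $D\cup\{1\}$.

The real transitions are $K_0^\emptyset$ and $K_j^\emptyset[\xi_{j,1}]$. Apart from the inserted link $\xi$, the laws $K^D$ depend only on public information. The simulation is given in Algorithm 1.

> **Algorithm 1: Two-player simulation**
>
> Start in the algorithm's initial state, with $F=0$ pointers announced. Follow the schedule.
>
> **At a half read:**
> 1. If $F<N$ and $\pi_{F+1}$ belongs to this half, its holder announces $u_{F+1}$, and $F\leftarrow F+1$.
> 2. The holder of this half performs the algorithm's transition and sends the new state.
>
> **At a window:**
> 1. Draw its type $h$ with public coins.
> 2. If $h=F+1$, the holder of $\pi_h$ announces $u_h$, and $F\leftarrow F+1$.
> 3. With public coins, update the state by $K_0^D$ if $h=0$, by $K_h^D[\xi_{h,1}]$ if $1\le h\le F$, and by $K_h^D[\circ]$ if $F<h\le N$. If $h=*$, keep the state.

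This protocol is orderly. Its completion uses at most $B=2NS$ bits, also when it is stopped early.

Half reads increase $F$ by at most $2Q$ in total. By (3.6) and (3.7), windows increase it by at most $2Q$ in expectation. Hence $\Pr(F=N)\le0.04$. Apply Lemma 3 with $j=N$ and with $g$ the indicator of the output. The simulation outputs $u_N$ with probability at most

$$0.04+\frac{8N^2S+2}R\le0.05. \tag{3.8}$$

**Step 4: most private links have little influence.** Fix the permutations and a state $s$. Lemma 2(ii), applied to each pattern, and the convexity of TV give

$$\mathbb E_D\mathrm{TV}(K_0^\emptyset,K_0^D)\le2\sqrt{RS/M},\qquad
\mathbb E_D\mathrm{TV}(K_j^\emptyset[\xi_{j,1}],K_j^D[\xi_{j,1}])\le2\sqrt{RS/M}. \tag{3.9}$$

Define

$$\Delta_j(\xi)=\mathrm{TV}(K_j^D[\xi],K_j^D[\circ]),\qquad
\bar\Delta_j=\frac1R\sum_{i\in D\cup\{1\}}\Delta_j(\xi_{j,i}).$$

We claim that

$$\frac1N\sum_{j=1}^N\mathbb E_D\bar\Delta_j\le\frac1R+\sqrt{\frac{2S}L}+2\sqrt{\frac SM}\le\frac2{\Gamma^2N^4}. \tag{3.10}$$

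The true link contributes at most $1/R$. For the other links, choose $i$ uniformly in $D$ and condition on $D'=D\setminus\{i\}$. Then $i$ is uniform in $U=[M]\setminus(D'\cup\{1\})$.

Draw $j$ uniformly from $[N]$, and draw a marked pattern of type $j$. Assign a uniform tuple $X$ of distinct paths from $U$ to all its classes. Let $X_*$ be the entry of the marked class, and let $Y$ be the resulting state. Given the pattern, the two laws compared in $\Delta_j(\xi_{j,i})$ are

$$\mathrm{law}(Y\mid X_*=i)\qquad\text{and}\qquad\mathrm{law}(Y\mid i\notin X).$$

On average over $i$, the second is within $2\sqrt{S/M}$ of $\mathrm{law}(Y)$, by Lemma 2(ii) with $d=1$. The first is within $\sqrt{I(X_*;Y)/2}$ of $\mathrm{law}(Y)$, by Pinsker's inequality.

To average $I(X_*;Y)$, compare our marked pattern with a second experiment: draw a pattern of type $0$ and mark an independent uniform position. Consider a pattern whose marked class is a singleton and which has $r'$ other classes. Its probability in our experiment is $(M-1)/(M-1-r')\le2$ times its probability in the second experiment.

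For each unmarked pattern, Lemma 2(i) bounds the sum of the informations over its singleton positions by $2S$. Therefore the average of $I(X_*;Y)$ is at most $4S/L$. Jensen's inequality gives the first inequality in (3.10). The second follows from the choices of $R$ and $L$ and the bound on $M$.

**Step 5: coupling.** Run the real and simulated processes with the same permutations and the same window types. While their states agree, couple their transitions maximally. They cannot first disagree at a half read. There are three contributions to the probability that they first disagree at a window.

First, windows of type $*$ contribute at most $WL^2/M^2\le1/\Gamma$.

Second, we replaced $K^\emptyset$ by $K^D$. Since the real state is independent of $D$, (3.9) bounds this contribution by $2W\sqrt{RS/M}\le4/\Gamma$.

Third, suppose that a window has type $j$ and that $u_{j-1}$ has not been announced. Replacing its true link adds $\Delta_j(\xi_{j,1})$ to the probability of disagreement. With $\eta=1/(\Gamma N^2)$, we have

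$$\Delta_j(\xi_{j,1})\le\Delta_j(\xi_{j,1})\,\mathbf 1\{\bar\Delta_j\le\eta\}+\bar\Delta_j/\eta. \tag{3.11}$$

While the states agree, we may evaluate the first term at the simulated state and the second at the real state. Both terms are nonnegative, so we may then drop the condition of agreement.

For the first term, stop the protocol just before this window and consider

$$g(u)=\Delta_j\big((j,u,\pi_j(u))\big)\,\mathbf 1\{\bar\Delta_j\le\eta\},\qquad u\in V_{j-1}.$$

This function has average at most $\eta$. It depends only on the public information, the simulated state and $\pi_j$, whose holder does not hold $\pi_{j-1}$. Lemma 3 bounds the expectation of the first term, on the event that $u_{j-1}$ is unannounced, by $8N^2S/R+2\eta$.

For the second term we use (3.10). The type of a window is independent of the past. Summing over layers and windows with (3.6) and (3.7), the third contribution is at most

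$$N^2\Big(\frac{8N^2S}R+2\eta+\frac2{\Gamma^2N^4\eta}\Big)\le\frac5\Gamma.$$

The processes therefore disagree with probability at most $10/\Gamma=0.01$. Together with (3.8), this proves the first assertion.

If the algorithm never samples, make all paths private and omit the windows. The simulation is then exact, with $R=M$ and $F\le2Q<N$. Lemma 3 bounds the success probability by $(8N^2S+2)/M\le1/10$. □

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, every $S$-bit algorithm that finds an $\varepsilon$-solution of (1.1) with probability at least $1/2$ on every dataset has cost at least $cmP$. In cases (a) and (b), respectively, this bound equals*

$$c\sqrt{\frac m\lambda}\,\ln\frac1\varepsilon\qquad\text{and}\qquad c\sqrt{\frac m{\lambda\ln(1/\lambda)}}.$$

*Proof.* Suppose that the cost is $T\le mN/(4\Gamma)$. We run the algorithm on the dataset of Section 3.1 and use it to solve pointer chasing.

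By Remark 1, a half of the dataset can be computed from the corresponding half of the links. To produce a uniform example, sample a link. With probability $NM/m$, use its example. Otherwise, use a uniform choice among the source and anchor positions.

This requires no additional states, at most $2T/m\le N/\Gamma$ half reads, and at most $T\le N^2M/\Gamma$ sampled links. Since $M\ge m/(4N)$ and $q\le\sqrt m$, Assumption 2 implies the hypotheses of Theorem 2.

By Theorem 1, the output determines $u_N$ with probability at least $1/2$. This contradicts Theorem 2. Hence $T>mN/(4\Gamma)$, and $N\ge P/27$ completes the proof. □

## 4. Comparison with upper bounds

### 4.1. Accelerated variance reduction

The lower bound counts bits, so we check that the known upper bound survives rounding.

**Proposition 1.** *For the $l_2$-SVM and logistic regression with $\lambda\le1/(32m)$ and $\varepsilon\le1/2$, an algorithm with $O(n\ln(mn/(\lambda\varepsilon)))$ bits finds an $\varepsilon$-solution with probability at least $1/2$, at cost $O(\sqrt{m/\lambda}\,\ln(m/(\lambda\varepsilon)))$.*

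*Proof.* The regularized summands are convex and $3$-smooth, and $f$ is $2\lambda$-strongly convex. Loopless Katyusha [10] stores three iterates and one full gradient. Each iteration samples one example and, with probability $1/m$, makes a pass. We start all three iterates at zero.

The analysis in [10] provides a function $\Psi$ that contracts in conditional expectation by a factor $1-\delta$ at each iteration, with $\delta=\Omega(\sqrt{\lambda/m})$. It is a positive combination of the squared distance of one iterate from $\mathbf w_*$ and the objective gaps of the other two. Its coefficients, their reciprocals and the update coefficients are bounded by polynomials in $m/\lambda$.

By smoothness, $\sqrt{f-f(\mathbf w_*)}$ is $\sqrt{3/2}$-Lipschitz. So rounding all stored vectors, including the partial gradient sum, to $O(\ln(mn/(\lambda\rho)))$ fractional bits changes $\sqrt\Psi$ by at most $\rho$ per iteration. Young's inequality gives

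$$\mathbb E\Psi_t\le(1-\delta/2)^t\Psi_0+6\rho^2/\delta^2.$$

Take $\rho$ to be a sufficiently high fixed power of $\lambda\varepsilon/m$. After $O(\delta^{-1}\ln(m/(\lambda\varepsilon)))$ iterations, the expected objective gap is at most $\varepsilon/10$.

Stop early if the cost exceeds ten times its expectation, or if the norm of an iterate exceeds a sufficiently high fixed power of $m/(\lambda\varepsilon)$. By Markov's inequality and a union bound, each of these two events has probability at most $1/10$. So does a final gap above $\varepsilon$. □

In cases (a) and (b) of Theorem 3, we have $\ln(m/(\lambda\varepsilon))=O(\ln(1/\varepsilon))$. This gives the following conclusion.

**Corollary 1.** *Suppose that Assumption 2 holds with $m\ge CP^{13}S^2$, and that $S\ge Cn\ln(n/\varepsilon)$. Under Assumption 1(a), the optimal worst-case cost of an $S$-bit algorithm for the $l_2$-SVM is*

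$$\Theta\Big(\sqrt{m/\lambda}\,\ln(1/\varepsilon)\Big).$$

*Under Assumption 1(b), accelerated variance reduction is optimal for logistic regression up to a factor $O(\sqrt{\ln m}\,\ln(1/\varepsilon))$.*

For example, let $n$ be large, $m=2n^{25}$, $\lambda=1/(m\sqrt n)$ and $\varepsilon=m^{-2}$. The $l_2$-SVM then costs the equivalent of $\Theta(n^{1/4}\ln n)$ passes, whether the algorithm has a suitable $O(n\ln n)$ bits or $n^{10}$ bits.

### 4.2. Dependence on the dimension

**Corollary 2.** *Fix $\alpha\ge1$. For large $n$, put $S=\lceil n^\alpha\rceil$ and $m=2\lceil n^{2\alpha+5}\rceil$. Each of the following tasks costs $\Omega_\alpha(m(n/\ln n)^{1/3})$ for $S$-bit algorithms with success probability at least $1/2$:*

*(i) finding an $m^{-3}$-solution of the $l_1$-SVM with $\lambda=10^{-3}$;*

*(ii) finding an $m^{-3}$-solution of the $l_2$-SVM or of logistic regression, for a suitable $\lambda\ge m^{-2}$;*

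*(iii) given a feasible system of $m$ linear inequalities in $n$ variables, with row norms in $[1,\sqrt2]$, finding a point that violates none of them by more than $1/n$.*

*Proof.* Take $P=c_\alpha(n/\ln n)^{1/3}$, with $c_\alpha>0$ small enough for Assumption 2. Parts (i) and (ii) follow from Theorem 3. In (ii), we choose $\lambda$ to produce this value of $P$.

For (iii), keep $N$ and $M$ as before, and use (3.3) with $\tau=1/(100N)$. Impose the following inequalities on blocks $\mathbf w_0,\dots,\mathbf w_N\in\mathbb R^k$:

$$\mathbf v_1^T\mathbf w_0\ge1,\qquad
\mathbf v_{\pi_j(u)}^T\mathbf w_j\ge\mathbf v_u^T\mathbf w_{j-1}-2\tau\quad\text{for all }j,u,\qquad
\|\mathbf w_N\|_\infty\le k^{-1/2}.$$

Repeat the first inequality to obtain $m$ rows. The choice $\mathbf w_j=\mathbf v_{u_j}$ is feasible.

Since $1/n\le\tau/\sqrt k$, an acceptable point satisfies $\|\mathbf w_N\|\le1+\tau$. Adding the inequalities along the true path gives

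$$\mathbf v_{u_N}^T\mathbf w_N\ge1-(3N+1)\tau\ge0.96.$$

Hence $\|\mathbf w_N-\mathbf v_{u_N}\|<1/2$, which determines $u_N$. The reduction in the proof of Theorem 3 now applies. □

Part (i) separates the two SVM losses. For $\lambda=10^{-3}$, SVRG solves the $l_2$-SVM to the same accuracy in $O(\ln m)$ passes [9]. For comparison with part (iii), interior point methods solve linear programs to high accuracy with about $\sqrt n$ passes and $n^2$ space, up to logarithmic factors [12].

## 5. Conclusions

We proved lower bounds for three standard classification problems that restrict only memory and data access. On sufficiently tall data, and in the stated parameter ranges, they determine the optimal cost for the $l_2$-SVM up to a constant and for logistic regression up to logarithmic factors. In those ranges, conjugate directions, line searches and stored Hessians cannot improve the worst-case cost of accelerated variance reduction by more than these factors. They may still help on particular datasets.

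Three questions remain open. The condition $m\ge CP^{13}S^2$ is probably stronger than necessary. The dependence on the dimension for linear programming still lies between $n^{1/3}$ and $n^{1/2}$ passes. Finally, the proof does not cover algorithms that choose individual indices or reshuffle the data before every pass.
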